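\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{Variational Bayes for Ising Model Parameters on Graphs with Arbitrary Degrees: Posterior Contraction and Exact Variational Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-parameter Ising model can be fitted to a single configuration by combining the pseudo-likelihood with variational Bayes. Kim, Bhattacharya and Maiti gave a contraction rate for this procedure when the coupling matrix has bounded row sums, is mean field and is irregular. We remove these three restrictions. On every sequence of graphs without isolated vertices, the variational posterior contracts at rate $n^{-1/2}$ whenever some estimator is locally uniformly $\sqrt n$-consistent. This covers sparse power-law networks, whose coupling matrices have unbounded operator norm. More generally, we give a rate with no logarithmic factor, and a lower bound that matches it unless high-degree vertices are too numerous. We also compute the Kullback--Leibler loss of the variational approximation up to $o(1)$. On $d$-regular graphs with $d=o(n)$, the bivariate normal family is asymptotically exact if and only if $d=o(\sqrt n)$. Another family with the same number of parameters is exact over the whole range.
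\end{abstract}

\section{Introduction}

The Ising model describes a vector $x\in\{-1,1\}^n$ whose coordinates interact along a network. In its two-parameter form the network is encoded by a known coupling matrix $A_n$. The unknowns are an inverse temperature $\beta>0$ and a magnetization parameter $B\ne0$, and both must be estimated from one configuration.

Because the likelihood is intractable, most of the theory concerns the pseudo-likelihood of \cite{besag}. Rates for $\beta$ alone were found in \cite{chatterjee} and \cite{bm}. For the pair $(\beta,B)$ and bounded row sums, \cite{gm} proved $\sqrt n$-consistency on sparse or irregular graphs, and \cite{dagan} gave upper and lower bounds that agree up to logarithmic factors. Under the same condition on the rows, \cite{deb} proved central limit theorems and \cite{potts} treated Potts models. For spin glasses, \cite{csw} replaced it by a bound on the operator norm. All these joint estimation results need $\|A_n\|_{\rm op}=O(1)$. Under the usual scaling by the average degree, this fails for power-law networks and even for sparse Erd\H{o}s--R\'enyi graphs.

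On the Bayesian side, \cite{miller} proved asymptotic normality of pseudo-likelihood posteriors in regular settings. Kim, Bhattacharya and Maiti \cite{kbm} approximated the pseudo-likelihood posterior of $(\log\beta,B)$ by a mean-field or a bivariate normal distribution. Their main theorem, which we improve, is a contraction rate for this approximation. On a graph of average degree $\bar d$ that rate is slower than $(\log n/\bar d)^{1/2}$, and regular graphs are excluded. The general limit theory for variational posteriors \cite{wb,kr} is designed for posteriors that are nearly Gaussian in the coordinates used by the variational family. That can fail here, since the posterior lies along a thin ridge which the logarithm bends. Curved ridges are a known obstacle to Gaussian approximation; see \cite{ridge} for a recent study in non-identified regression.

{\em Methodological Contribution:}
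We show that the choice of variational family is immaterial for the rate of estimation but decisive for the reported uncertainty. The bivariate normal family breaks down at a sharp threshold. It is repaired by making the conditional mean of $B$ linear in $\beta$ instead of $\log\beta$.

{\em Theoretical Contribution:}
We assume only that the entries and the average row sum of $A_n$ are bounded. Theorem~\ref{thm:main} gives a contraction rate at every temperature, and Theorem~\ref{thm:lower} gives a lower bound for all estimators. Together they show that variational Bayes is $\sqrt n$-consistent whenever any method is (Corollary~\ref{cor:rootn}). To our knowledge this is new even for the maximum pseudo-likelihood estimator. Theorem~\ref{thm:loss} identifies the variance and the Kullback--Leibler loss of each variational posterior, with exact constants.

Section~\ref{sec:model} describes the model and the variational families. Section~\ref{sec:main} states the results and outlines the arguments, and Section~\ref{sec:ex} evaluates the rate on several classes of graphs. Complete proofs are in the appendices.

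\section{Model and methods}\label{sec:model}

\subsection{Ising model}
Let $A=A_n$ be a symmetric $n\times n$ matrix with non-negative entries and zero diagonal. We observe one draw $X$ from
\[
\PP_\theta(X=x)\propto\exp\Big(\frac\beta2x^\top Ax+B\sum_{i=1}^nx_i\Big),\qquad \theta=(\beta,B)\in\Theta=\{\beta>0,\ B\neq0\}.
\]
Write $R_i=\sum_jA_{ij}$ and $\bar R=n^{-1}\sum_iR_i$. For a graph of average degree $\bar d$, we always take $A$ to be the adjacency matrix divided by $\bar d$, as in \cite{gm,kbm}. Then $\bar R=1$ and $\|A\|_F^2=n/\bar d$.

\subsection{Pseudo-likelihood}
With $m_i=\sum_jA_{ij}X_j$, the conditional mean of $X_i$ given the other spins is $\tanh(\beta m_i+B)$. The product $L(\theta)$ of the $n$ conditional probabilities satisfies
\[
\log L(\theta)=\sum_{i=1}^n\big\{X_i(\beta m_i+B)-\log(2\cosh(\beta m_i+B))\big\}.
\]
This function is concave on $\mathbb R^2$, and strictly so unless all $m_i$ are equal.

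\subsection{Bayesian formulation}
We keep the prior $P$ of \cite{kbm}, under which $\log\beta$ and $B$ are independent standard normal variables. Its density in $(\beta,B)$ is denoted by $p$. The posterior $\Pi=\Pi(\cdot\mid X)$ has density proportional to $L(\theta)p(\theta)$.

\subsection{Variational inference}
Let $U_1,U_2$ be independent standard normal variables. For $\nu,b,\rho\in\mathbb R$ and $\sigma,\tau>0$, consider the laws $Q$ of
\begin{equation}\label{e:fam}
\beta=e^{\nu+\sigma U_1},\qquad
B=\begin{cases}
b+\tau U_2&\text{(mean-field, MF)},\\
b+\rho U_1+\tau U_2&\text{(bivariate normal, BN)},\\
b+\rho\beta+\tau U_2&\text{(conditionally normal, CN)}.
\end{cases}
\end{equation}
MF and BN are the families of \cite{kbm}. The CN family is also easy to sample and has an explicit density, so the black box algorithm of \cite{bbvi} can be run with it.

For each family, the variational posterior $Q^*$ is any minimizer of $\KL(Q,\Pi)$. In all three cases
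\begin{equation}\label{e:klprior}
\KL(Q,P)=-1-\log(\sigma\tau)+\tfrac12(\nu^2+\sigma^2+\E_QB^2).
\end{equation}
This function of the variational parameters has compact sublevel sets. Since $L\le1$ and $\E_Q\log L$ is continuous in these parameters, a minimizer exists.

\section{Main Theoretical Results}\label{sec:main}

\begin{assumption}[Bounded entries and average row sum]\label{as}
There is a constant $\gamma>0$ such that $\max_{i,j}A_{ij}\le\gamma$ and $\bar R\le\gamma$ for all $n$.
\end{assumption}

Assumption~\ref{as} is in force throughout. It holds with $\gamma=1$ for every graph without isolated vertices, and it follows from the bounded row sum condition of \cite{gm,kbm}.

The true parameter $\theta_0=(\beta_0,B_0)$ may vary with $n$ inside a compact set $\Theta_0\subset\Theta$. We write $\PP_0$ and $\E_0$ for the corresponding law and expectation. Fix any $K\ge2\gamma$, let $\J=\{i:R_i\le K\}$, and call the other vertices \emph{hubs}. Define
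\begin{equation}\label{e:rate}
h_n=n-|\J|,\qquad s_n=\min_{a\in\mathbb R}\E_0\sum_{i\in\J}(m_i-a)^2,\qquad \varepsilon_n=\frac{\sqrt{s_n+h_n}}{s_n}.
\end{equation}
The minimum is attained at $\bar m_n=|\J|^{-1}\sum_{i\in\J}\E_0m_i$. Note that $h_n\le\gamma n/K\le n/2$, $s_n\le K^2n$ and $\varepsilon_n\ge s_n^{-1/2}$. The quantity $s_n$ is the spread of the local fields, which is what separates $\beta$ from $B$. When there are no hubs, Proposition~\ref{prop} gives
\[
\varepsilon_n^{-2}=s_n\asymp\|A\|_F^2+\sum_i(R_i-\bar R)^2 .
\]
Positive constants $c,C$, and those implied by $\asymp$, depend only on $(\Theta_0,\gamma,K)$ and on constants in the stated hypotheses. Constants written $C_0$ do not depend on $K$.

\begin{theorem}[Posterior Contraction]\label{thm:main}
Suppose that $\varepsilon_n\to0$. For each of the families MF, BN and CN,
\[
\E_{Q^*}\|\theta-\theta_0\|=O_p(\varepsilon_n).
\]
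Moreover, if $M_n\to\infty$ and $M_n\varepsilon_n\to0$, then with $\PP_0$-probability tending to one,
\[
Q^*\big(\|\theta-\theta_0\|>M_n\varepsilon_n\big)\le e^{-cM_n^2}.
\]
\end{theorem}

We compare this with Theorem 3.1 in the 2021 preprint \cite{kbm}. That result assumes (1) $\max_iR_i\le\gamma$; (2) $\bar R=O(\epsilon_n^2)$ and $1+\|A\|_F^2=o(n\epsilon_n^2)$ for some $\epsilon_n\to0$; and (3) $\liminf n^{-1}\sum_i(R_i-\bar R)^2>0$. It gives the radius $\epsilon_n\sqrt{M_n\log n}$, with mass $O(1/M_n)$ outside. As printed, the first half of (2) conflicts with (1) and (3), because $n^{-1}\sum_i(R_i-\bar R)^2\le\gamma\bar R$. We therefore compare with the statement in which that half is deleted. Under (1) and (3) alone, Theorem~\ref{thm:main} gives $\varepsilon_n\asymp n^{-1/2}$, whatever the size of $\|A\|_F$.

The proof has three steps, recorded as lemmas and proved in Appendix~\ref{app:A}. All three assume $\varepsilon_n\to0$, so that $s_n\to\infty$. Only the first is probabilistic.

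\begin{lemma}\label{lem:1}
With probability tending to one, $L$ has a unique maximizer $\hat\theta=(\hat\beta,\hat B)$ on $\mathbb R^2$, and
\begin{equation}\label{e:typ}
\|\hat\theta-\theta_0\|\le\sqrt{\varepsilon_n},\qquad
\frac{s_n}2\le\min_a\sum_{i\in\J}(m_i-a)^2\le\sum_{i\in\J}(m_i-\bar m_n)^2\le2s_n .
\end{equation}
In fact $\|\hat\theta-\theta_0\|=O_p(\varepsilon_n)$.
\end{lemma}

Call a configuration \emph{typical} if $\hat\theta$ exists and \eqref{e:typ} holds. A limit that holds along every sequence of typical configurations holds uniformly over them, and hence in $\PP_0$-probability. For a typical configuration put
\[
\hat v_i=\sech^2(\hat\beta m_i+\hat B),\qquad N=\sum_{i=1}^n\hat v_i,\qquad \hat m=\frac1N\sum_{i=1}^n\hat v_im_i,\qquad \hat s=\sum_{i=1}^n\hat v_i(m_i-\hat m)^2 .
\]
Standardize the parameter by
\[
z_1=\sqrt{\hat s}\,(\beta-\hat\beta),\qquad z_2=\sqrt N\,\{B-\hat B+\hat m(\beta-\hat\beta)\},
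\]
and let $\Phi(z)=\log L(\hat\theta)-\log L(\theta)$.

\begin{lemma}\label{lem:2}
Along every typical sequence the following hold, the inequalities for all large $n$.
\begin{enumerate}
\item[(i)] $N\asymp n$, $|\hat m|\le C$, and $cs_n\le\hat s\le\sum_i\hat v_i(m_i-\bar m_n)^2\le C(s_n+h_n)$.
\item[(ii)] $\Phi(z)\to\|z\|^2/2$ uniformly on compact sets, and whenever $\beta>0$,
\[
\|z\|-3\le\Phi(z)\le C(1+\|z\|^{10})(1+B^2)(1+\beta^{-2}).
\]
\item[(iii)] $\int e^{-\Phi}p\,d\theta=(1+o(1))\,2\pi p(\hat\theta)/\sqrt{N\hat s}$, and the law of $z$ under $\Pi$ tends to the standard bivariate normal law in total variation.
\end{enumerate}
\end{lemma}

The last step solves the variational problem. Let $\alpha\in(0,1]$ be the root of
\begin{equation}\label{e:alpha}
(1+\Gamma_1^2)\alpha^2+\Gamma_2^2\alpha^4=1,\qquad
(\Gamma_1,\Gamma_2)=\begin{cases}
\big(\hat m\sqrt{N/\hat s},\ 0\big)&\text{for MF},\\
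\big(0,\ \hat m\sqrt N/(\hat\beta\hat s)\big)&\text{for BN},\\
(0,\ 0)&\text{for CN}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:3}
Along every typical sequence, $Q^*$ and its parameter $\sigma$ satisfy
\[
\E_{Q^*}z\to0,\qquad \E_{Q^*}\|z\|^2=O(1),\qquad \frac{\hat\beta\sigma\sqrt{\hat s}}{\alpha}\to1,\qquad
\KL(Q^*,\Pi)+\log\alpha+\frac{\Gamma_2^2\alpha^4}4\to0 .
\]
For large $n$, the representation \eqref{e:fam} of $Q^*$ satisfies
\begin{equation}\label{e:path}
\|\theta-\hat\theta\|\le C\hat s^{-1/2}(1+|U_1|+|U_2|)\qquad\text{whenever }\sigma|U_1|\le1 .
\end{equation}
\end{lemma}

\noindent{\bf Sketch of proof of Theorem~\ref{thm:main}:}
A non-zero field nearly freezes a vertex with a large row sum. We turn this into variance bounds for linear and quadratic forms of $X$ in which vertex $i$ carries a weight decaying exponentially in $R_i$. The reweighted coupling matrix always has bounded operator norm, and this yields Lemma~\ref{lem:1}. Lemmas~\ref{lem:2} and~\ref{lem:3} then place $Q^*$ within $O(s_n^{-1/2})$ of $\hat\theta$.

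The usual passage from $\Pi$ to $Q^*$ goes through an upper bound on $\KL(Q^*,\Pi)$, as in \cite{zg,kbm}. It would cost a logarithm here, because this divergence can be of order $\log n$. Lemma~\ref{lem:3} avoids the loss by isolating the divergent term $-\log\alpha$, which is common to all members of the family.

\medskip
The next result limits what any estimator can achieve.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\theta_\lambda=(\beta_0+\lambda,\,B_0-\bar m_n\lambda)$. There is $\lambda_0>0$, depending only on $(\Theta_0,\gamma)$, such that
\[
\KL(\PP_0,\PP_{\theta_\lambda})\le\lambda^2(Cs_n+C_0h_n),\qquad 0\le\lambda\le\lambda_0 .
\]
Consequently, for $\lambda=c(1+s_n+h_n)^{-1/2}$, every estimator of $\beta$ errs by at least $\lambda/2$ with probability at least $1/4$ under one of $\theta_0$ and $\theta_\lambda$.
\end{theorem}

Thus the rate $\varepsilon_n$ is optimal whenever $h_n=O(s_n)$. This holds automatically if there are no hubs, and also if $s_n\asymp n$. For the parametric rate, no condition on the hubs is needed. Say that an estimator $\tilde\theta$ is $\sqrt n$-consistent on an open set $\Theta'\subset\Theta$ if $\sqrt n\|\tilde\theta-\theta_n\|$ is tight under $\PP_{\theta_n}$ for every sequence $\theta_n$ in a compact subset of $\Theta'$.

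\begin{corollary}[Variational Bayes Estimator Convergence]\label{cor:rootn}
Suppose that some estimator is $\sqrt n$-consistent on $\Theta'$. Then for each of the three families, $\E_{Q^*}\|\theta-\theta_0\|=O_p(n^{-1/2})$ for every sequence of true parameters in a compact subset of $\Theta'$. In particular, $\E_{Q^*}\theta$ is $\sqrt n$-consistent on $\Theta'$.
\end{corollary}

We now turn to the loss caused by the variational approximation. By Lemma~\ref{lem:2}, the posterior of $\beta$ is approximately normal with variance $1/\hat s$. The variational posterior multiplies this variance by $\alpha^2$.

\begin{theorem}[Exact Variational Loss]\label{thm:loss}
Suppose that $\varepsilon_n\to0$, and define $\alpha$ by \eqref{e:alpha}. For each family, $\sqrt{\hat s}\,\|\E_{Q^*}\theta-\hat\theta\|=o_p(1)$, and
\[
\Var_{Q^*}(\beta)=(1+o_p(1))\frac{\alpha^2}{\hat s},\qquad
\KL(Q^*,\Pi)=-\log\alpha-\frac{\Gamma_2^2\alpha^4}{4}+o_p(1).
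\]
\end{theorem}

\begin{corollary}[Threshold for the Bivariate Normal Family]\label{cor:thr}
Suppose that $s_n\to\infty$, $h_n=O(s_n)$ and $\liminf n^{-1}\sum_{i\in\J}R_i>0$. With probability tending to one, the following hold.
\begin{center}
\begin{tabular}{lll}
\toprule
Family&Order of $\Var_{Q^*}(\beta)$&$\KL(Q^*,\Pi)$\\
\midrule
MF&$1/n$&$\frac12\log(n/s_n)+O(1)$\\[2pt]
BN&$1/(s_n+\sqrt n)$&$\frac12\log(1+\sqrt n/s_n)+O(1)$\\[2pt]
CN&$1/s_n$&$o(1)$\\
\bottomrule
\end{tabular}
\end{center}
For BN, $\KL(Q^*,\Pi)\to0$ in probability if and only if $s_n/\sqrt n\to\infty$.

Suppose further that $s_n=o(n)$ for MF, or $s_n=o(\sqrt n)$ for BN. Then for any fixed level there are parameters within $o(s_n^{-1/2})$ of $\theta_0$ at which the equal-tailed $Q^*$-credible interval for $\beta$ has coverage tending to zero.
\end{corollary}

\noindent{\bf Sketch of proof of Corollary~\ref{cor:thr}:}
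The posterior occupies a straight, tilted ridge of length $s_n^{-1/2}$ and width $n^{-1/2}$. A product measure fits inside it only if both its standard deviations are $O(n^{-1/2})$. This is the familiar under-dispersion of mean-field approximations \cite{wb}. In the coordinates $(\log\beta,B)$, a piece of the ridge of length $\ell$ departs from its tangent by about $\ell^2$. A normal distribution in those coordinates can therefore follow the ridge only over a length $n^{-1/4}$. The CN family follows it exactly. The full argument is in Appendix~\ref{app:B}.

\section{Examples}\label{sec:ex}

\subsection{Evaluating the rate}
\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] If $\max_iR_i\le K$, then $s_n\asymp\|A\|_F^2+\sum_i(R_i-\bar R)^2$.
\item[(b)] In general, $s_n\ge c\sum_{i,j\in\J}A_{ij}^2$ and $s_n\ge\gamma^2\,\#\{i:2\gamma\coth|B_0|\le R_i\le K\}$.
\item[(c)] Suppose that
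\[
\lim_{K\to\infty}\limsup_n\frac1n\sum_{i:R_i>K}R_i=0,\qquad
\liminf_n\frac1n\Big(\|A\|_F^2+\sum_i|R_i-\bar R|\Big)>0 .
\]
Then $s_n\asymp n$ and $\varepsilon_n\asymp n^{-1/2}$ for every sufficiently large $K$.
\end{enumerate}
\end{proposition}

\subsection{Graphs with hubs}
Suppose that the degree distribution converges, together with its mean, to a law with finite positive mean. Then the degrees are uniformly integrable, and part (c) gives the rate $n^{-1/2}$ at every temperature. This covers typical realizations of sparse Erd\H{o}s--R\'enyi graphs and of power-law graphs with finite mean degree, even when the variance is infinite. For these graphs $\|A\|_{\rm op}\ge\sqrt{d_{\max}}/\bar d\to\infty$.

Hubs may also carry a fixed share of all edges. For the wheel, a cycle with one extra vertex joined to all others, part (b) gives $s_n\asymp n$. For the star, $h_n=1$ and $s_n\to0$, because the center is frozen (Lemma~\ref{lem:weights}). Theorem~\ref{thm:lower} then rules out locally uniformly consistent estimation, although $\|A\|_F^2\asymp n$. So the formula in (a) does not extend to general graphs.

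\subsection{Regular graphs}
The simulations of \cite{kbm} use $d$-regular graphs, which fall outside their theorem. Here $h_n=0$ and $s_n\asymp n/d$. When $d=o(n)$, all three families contract at the optimal rate $\sqrt{d/n}$. The loss is $\frac12\log d+O_p(1)$ for MF and $\frac12\log(1+d/\sqrt n)+O_p(1)$ for BN. The BN loss vanishes exactly when $d=o(\sqrt n)$, while the CN loss vanishes for all $d=o(n)$.

\section{Conclusion}
Variational Bayes with the pseudo-likelihood attains the parametric rate on any graph without isolated vertices on which that rate is attainable. It attains the optimal slower rate when $h_n=O(s_n)$. Its spread depends on the family, and of the three only CN always reproduces the posterior.

Several matters are not settled here. When $h_n/s_n\to\infty$ for every $K$, our upper and lower bounds differ. The proofs use $B_0\ne0$ and non-negative couplings, and they concern the exact variational optimum. Finally, agreement with $\Pi$ does not by itself give nominal coverage, since pseudo-likelihood posteriors generally need a sandwich correction \cite{miller,am}.

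\appendix
\section{Proofs of the lemmas}\label{app:A}

The map $(x,B)\mapsto(-x,-B)$ preserves the model, the prior and the three families. We therefore assume $B_0>0$ in both appendices.

\subsection{Preliminary notations and Lemmas}
Write $\mu_i=\E X_i$, $Y=X-\mu$, $\Sigma_{ik}=\E Y_iY_k$ and $\kappa_{ikl}=\E Y_iY_kY_l$. We use three classical facts about Ising models with non-negative couplings and site-dependent fields.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite{ks}. If all fields are non-negative, then $\mu_i$ is non-decreasing in every coupling and every field. In particular $\Sigma_{ik}\ge0$.
\item \emph{The GHS inequality} \cite{ghs}. If all fields are non-negative, then $\kappa_{ikl}\le0$ for all $i,k,l$.
\item \emph{The Lee--Yang theorem} (\cite{ly}; see \cite[Theorem 1]{fr}). The partition function is non-zero if every field has positive real part.
\end{itemize}
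By the first fact, $\mu_i\ge\tanh B_0$ under $\PP_0$. Since $\J$ collects the smallest row sums,
\begin{equation}\label{e:mbar}
\tanh(B_0)\,n^{-1}\sum_{i\in\J}R_i\le\bar m_n\le\bar R\le\gamma .
\end{equation}
The use of Lee--Yang analyticity to control truncated correlations goes back to \cite{lp}; see also \cite{fr}. The next lemma combines it with conditioning on one spin.

\begin{lemma}\label{lem:var}
Let $\beta\ge0$ and $B\ge B_*>0$. Let $D={\rm diag}(d_1,\dots,d_n)$, where $d_i\in(0,1]$ and
\begin{equation}\label{e:adm}
1-\mu_i\le2d_i^{12}\qquad\text{for all }i .
\end{equation}
Then for every vector $a$ and matrix $M$, with $C$ depending only on $B_*$,
\[
\Var(a^\top X)\le C\|Da\|^2,\qquad \Var(Y^\top MY)\le C\|DMD\|_F^2 .
\]
\end{lemma}

\begin{proof}
Consider more generally the fields $w+g_k$ with $g_k\ge0$ and $\Re w>0$. By Lee--Yang, $\mu_i(w)$ is analytic. Write the partition function as $e^{y}Z_++e^{-y}Z_-$, where $y$ is the field at $i$ and $Z_\pm$ do not involve $y$. Lee--Yang shows that $Z_+\ne0$, and that the sum is non-zero for every $y$ with $\Re y>0$. Hence $|Z_-/Z_+|\le1$. It follows that $\mu_i(w)=(1-q)/(1+q)$ with $|q|\le e^{-2\Re w}$, so $|\mu_i(w)|\le\coth(\Re w)$. Cauchy's estimate now gives $|\mu_i'''|\le C$ on $[B_*,\infty)$.

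Let $\delta=d_i^4$. By \eqref{e:adm} and monotonicity, $\mu_i$ varies by at most $2\delta^3$ on $[B,\infty)$. Taylor's formula at $B+\delta$ and $B+2\delta$ shows that $\delta\mu_i'(B)+\delta^2\mu_i''(B)/2$ and $2\delta\mu_i'(B)+2\delta^2\mu_i''(B)$ are both $O(\delta^3)$. Therefore $|\mu_i'(B)|+|\mu_i''(B)|\le C\delta$. We have $\mu_i'=\sum_k\Sigma_{ik}$ and $\mu_i''=\sum_{k,l}\kappa_{ikl}$, and each sum has terms of one sign. Thus
\begin{equation}\label{e:rows}
\sum_k|\Sigma_{ik}|+\sum_{k,l}|\kappa_{ikl}|\le Cd_i^4 .
\end{equation}
The first claim follows from $2|a_ia_k|\le a_i^2+a_k^2$.

Let a superscript $j$ denote conditioning on $X_j=1$. For every function $G$,
\begin{equation}\label{e:pin}
\E[Y_jG]=(1+\mu_j)(\E^jG-\E G).
\end{equation}
In particular $\delta_k:=\mu_k^j-\mu_k=\Sigma_{jk}/(1+\mu_j)$ lies in $[0,2d_k^{12}]$. The conditional law of the other spins has the form considered above, with $g_k=\beta A_{jk}$, and it still satisfies \eqref{e:adm}. Hence \eqref{e:rows} also holds for $\Sigma^j$ and $\kappa^j$, whose entries involving $j$ vanish.

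Put $H=Y_kY_l-\Sigma_{kl}$. Then $\E[Y_iH]=\kappa_{ikl}$, and $(1+\mu_j)\E^jH=\kappa_{jkl}$ by \eqref{e:pin}. Also
\[
\E^j[Y_iH]=\kappa^j_{ikl}+\delta_k\Sigma^j_{il}+\delta_l\Sigma^j_{ik}+\delta_i\E^jH .
\]
Applying \eqref{e:pin} to $G=Y_iH$ gives, for arbitrary indices,
\[
\Cov(Y_iY_j,Y_kY_l)=(1+\mu_j)(\kappa^j_{ikl}-\kappa_{ikl})+\Sigma_{jk}\Sigma^j_{il}+\Sigma_{jl}\Sigma^j_{ik}+\delta_i\kappa_{jkl}.
\]
By \eqref{e:rows}, the sum of the absolute values over $(k,l)$ is at most $Cd_i^4$. By symmetry it is also at most $Cd_j^4$, and hence at most $Cd_i^2d_j^2$. The second claim follows from $2|M_{ij}M_{kl}|\le M_{ij}^2+M_{kl}^2$.
\end{proof}

\begin{lemma}\label{lem:weights}
There is $\zeta>0$, depending only on $(\Theta_0,\gamma)$, such that $d_i=e^{-\zeta R_i}$ satisfies \eqref{e:adm} for all $\beta\ge\beta_0$ and $B\ge B_0/2$. With these weights $\|DAD\|_{\rm op}\le C_0$, and at $\theta_0$,
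\begin{gather}
\sum_{i,j\in\J}A_{ij}^2\le C\sum_{i\in\J}\Var(m_i)\le Cs_n,\label{e:light}\\
\|DAD\|_F^2+\|D(A\mu-\bar m_n\one)\|^2\le Cs_n+C_0h_n .\label{e:V0}
\end{gather}
\end{lemma}

\begin{proof}
Deleting all couplings not incident to $i$ can only decrease $\mu_i$. Summing out the other spins in the resulting model gives
\[
\frac{1-\mu_i}2\le\prod_{j\neq i}\frac{\cosh(B-\beta A_{ij})}{\cosh(B+\beta A_{ij})}
\le\exp\Big(-2\tanh B\sum_j\tanh(\beta A_{ij})\Big).
\]
By concavity $\tanh(\beta A_{ij})\ge A_{ij}\tanh(\beta\gamma)/\gamma$, which proves the first claim. For the operator norm, $|u^\top DADu|\le\sum_iR_id_i^2u_i^2\le\|u\|^2/\zeta$.

Next, $s_n=\sum_{i\in\J}\Var(m_i)+\sum_{i\in\J}((A\mu)_i-\bar m_n)^2$. Since $\Sigma$ has non-negative entries, $\Var(m_i)\ge\sum_jA_{ij}^2\Sigma_{jj}$. For $j\in\J$, conditioning on the other spins gives $\Sigma_{jj}\ge\sech^2(\beta_0K+B_0)$. This proves \eqref{e:light}, and it bounds the terms of \eqref{e:V0} that involve no hub. The terms involving a given hub $i$ total at most $d_i^2\{2\gamma R_i+(R_i+\gamma)^2\}\le C_0$.
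\end{proof}

The following lemma moves such bounds along a line in the parameter space.

\begin{lemma}\label{lem:line}
Fix $a\ge0$ and a matrix $D$. Suppose that the hypotheses of Lemma~\ref{lem:var} hold at $\theta_0+\lambda(1,-a)$ for all $\lambda$ in an interval, and let $\mu(\lambda)$ be the mean vector there. Put
\[
F=\tfrac12X^\top AX-a\one^\top X,\qquad V_a(\lambda)=\|DAD\|_F^2+\|D(A\mu(\lambda)-a\one)\|^2 .
\]
Then $\Var_\lambda F\le CV_a(\lambda)$ and $|V_a'(\lambda)|\le C\|DAD\|_{\rm op}V_a(\lambda)$, with $C$ depending only on $B_*$.
\end{lemma}

\begin{proof}
Up to a constant, $F=\frac12Y^\top AY+(A\mu(\lambda)-a\one)^\top Y$, so Lemma~\ref{lem:var} gives the first bound. The laws along the line form an exponential family with statistic $F$. Hence $V_a'=2\Cov_\lambda(u^\top DAX,F)$, where $u=D(A\mu(\lambda)-a\one)$. Lemma~\ref{lem:var} gives $\Var_\lambda(u^\top DAX)\le C\|DADu\|^2\le C\|DAD\|_{\rm op}^2V_a$. Now apply the Cauchy--Schwarz inequality.
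\end{proof}

Finally we bound the score. The method is a weighted version of the second moment argument of \cite{chatterjee}; see also \cite[Lemma 2.1]{csw}. Let $\xi_i=X_i-\tanh(\beta_0m_i+B_0)$ and $v_i=\sech^2(\beta_0m_i+B_0)$.

\begin{lemma}\label{lem:score}
The sums $S_1=\sum_{i=1}^n(m_i-\bar m_n)\xi_i$ and $S_2=\sum_{i=1}^n\xi_i$ satisfy $\E_0S_1^2\le C(s_n+h_n)$ and $\E_0S_2^2\le Cn$.
\end{lemma}

\begin{proof}
Let $f_i=a_1m_i+a_2$. We first show that
\begin{equation}\label{e:score}
\E_0\Big(\sum_if_i\xi_i\Big)^2\le C\sum_i(1+R_i)\E_0[v_if_i^2]+Ca_1^2\sum_{i,j}A_{ij}^2\E_0[v_iv_j].
\end{equation}
The diagonal terms equal $\E_0[v_if_i^2]$. For $i\ne j$, condition on the remaining spins. The pair $(X_i,X_j)$ then has law $q(x,y)\propto\exp(\beta_0A_{ij}xy+g_1x+g_2y)$. At the point $(x,y)$ we have $q\,\xi_i\xi_j=xy\,W(x,y)$, where
\[
W(x,y)=4\,q(x,y)\,q(X_i=-x\mid X_j=y)\,q(X_j=-y\mid X_i=x).
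\]
If the coupling $\beta_0A_{ij}$ is replaced by zero, $W$ becomes the constant $W_0=\frac14\sech^2g_1\sech^2g_2$. The derivative of $\log W$ in the coupling is at most $6$ in absolute value. Since $A_{ij}\le\gamma$, we get $|W-W_0|\le CA_{ij}W_0$. Moreover $\sum_{x,y}xyf_if_j=4a_1^2A_{ij}^2$. The conditional mean of $f_i\xi_if_j\xi_j$ is therefore at most
\[
CW_0\big\{a_1^2A_{ij}^2+A_{ij}\max_{x,y}|f_if_j|\big\}\le Cv_iv_j\big\{a_1^2A_{ij}^2+A_{ij}(f_i^2+f_j^2)\big\}.
\]
The last inequality holds at every value of $(X_i,X_j)$, because $W_0\le Cv_iv_j$ and $f_i,f_j$ vary by at most $2|a_1|A_{ij}$. Taking expectations and summing proves \eqref{e:score}.

By Lemma~\ref{lem:weights}, $\E_0v_i\le1-\mu_i^2\le4e^{-12\zeta R_i}$. Also $|m_i|\le R_i$. Hence, for $f_i=m_i-\bar m_n$ or $f_i=1$, the terms of \eqref{e:score} involving a given hub total at most $C$. The other terms total at most $Cs_n$ in the first case, by \eqref{e:light}, and at most $Cn$ in the second.
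\end{proof}

\subsection{Technical details of Lemma~\ref{lem:1}}
Let $J$ be the coordinate projection onto $\J$, and take $D$ from Lemma~\ref{lem:weights}. Put $G=JAD$ and $g=J(A\mu-\bar m_n\one)$. Since $d_i\ge e^{-\zeta K}$ on $\J$, that lemma gives $\|G\|_{\rm op}\le C$ and $\|G\|_F^2+\|g\|^2\le C(s_n+h_n)$. Consider
\[
T_1=\sum_{i\in\J}(m_i-\bar m_n)=\one^\top JAY,\qquad
T_2=\sum_{i\in\J}(m_i-\bar m_n)^2=\|g\|^2+2g^\top JAY+Y^\top AJAY .
\]
Their means are $0$ and $s_n$. By Lemma~\ref{lem:var},
\[
\Var T_1\le C\|G^\top\one\|^2\le Cn,\qquad
\Var T_2\le C(\|G^\top g\|^2+\|G^\top G\|_F^2)\le C(s_n+h_n).
\]
So $T_1=O_p(\sqrt n)$ and $T_2=s_n(1+O_p(\varepsilon_n))$. The minimum in \eqref{e:typ} equals $T_2-T_1^2/|\J|$, and the second part of \eqref{e:typ} follows.

Write $\theta=\theta_0+(a_1,a_2-\bar m_na_1)$ and $\varrho^2=s_na_1^2+na_2^2$. Then $\|\theta-\theta_0\|\le C\varrho/\sqrt{s_n}$. With probability tending to one, for all $(a_1,a_2)$,
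\[
\sum_{i\in\J}\{a_1(m_i-\bar m_n)+a_2\}^2=a_1^2T_2+2a_1a_2T_1+a_2^2|\J|\ge\varrho^2/4 .
\]
On this event $\log L$ is strictly concave. For $\|\theta-\theta_0\|\le1$ and $i\in\J$ we have $\sech^2(\beta m_i+B)\ge c$. Taylor's formula, with the curvature of the hubs discarded, gives for such $\theta$
\[
\log L(\theta)-\log L(\theta_0)\le a_1S_1+a_2S_2-c\varrho^2\le\varrho(\Xi-c\varrho),\qquad \Xi^2=\frac{S_1^2}{s_n}+\frac{S_2^2}{n}.
\]
By Lemma~\ref{lem:score}, $1+\Xi=O_p(\sqrt{s_n}\,\varepsilon_n)$. The ellipse $\varrho=1+\Xi/c$ therefore lies within $O_p(\varepsilon_n)$ of $\theta_0$, and with probability tending to one $L<L(\theta_0)$ on it. By strict concavity, $L$ has a unique maximizer, which lies inside the ellipse. \qed

\subsection{Technical details of Lemma~\ref{lem:2}}
(i) Since $|y|\sech y\le1$, for all $\beta>0$ and real $B,m$ we have
\begin{equation}\label{e:sech}
(1+m^2)\sech^2(\beta m+B)\le C(1+B^2)(1+\beta^{-2}).
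\end{equation}
By \eqref{e:typ}, $\hat\beta\asymp1$ and $|\hat B|\le C$. Hence $\hat v_i(1+m_i^2)\le C$ for all $i$, and $\hat v_i\ge c$ on $\J$. These bounds and \eqref{e:typ} give (i). In particular, for large $n$,
\begin{equation}\label{e:scale}
\hat s\le CN,\qquad h_n\le s_n^2\le C\hat s^2,\qquad
\|\theta-\hat\theta\|\le C\Big(\frac{|z_1|}{\sqrt{\hat s}}+\frac{|z_2|}{\sqrt N}\Big)\le\frac{C\|z\|}{\sqrt{\hat s}} .
\end{equation}

(ii) Put $\Delta_i=(\beta-\hat\beta)m_i+B-\hat B=z_1(m_i-\hat m)/\sqrt{\hat s}+z_2/\sqrt N$. Then $\sum_i\hat v_i\Delta_i^2=\|z\|^2$ and $|\Delta_i|\le C(1+|m_i|)\|z\|/\sqrt{\hat s}$. Taylor's formula at $\hat\theta$ reads
\begin{equation}\label{e:taylor}
\Phi(z)=\int_0^1(1-y)\sum_i\sech^2(\hat\beta m_i+\hat B+y\Delta_i)\,\Delta_i^2\,dy .
\end{equation}

Suppose first that $\|z\|\le\hat s^{1/8}$, so that $\|\theta-\hat\theta\|\to0$ uniformly. If $|m_i|\le\hat s^{1/4}$, then $|\Delta_i|\le C\hat s^{-1/8}$. Because $\log\sech^2$ is $2$-Lipschitz, the $i$th summand is then $(1+o(1))\hat v_i\Delta_i^2$, uniformly in $i$ and $y$. The remaining vertices are hubs, so there are at most $C\hat s^2$ of them. Each of their summands is at most $C\exp(-c\hat s^{1/4})\|z\|^2$ for all $y\in[0,1]$, including $y=0$. Hence $\Phi(z)=(1+o(1))\|z\|^2/2$ uniformly on this region.

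Suppose next that $\|z\|>\hat s^{1/8}$ and $\beta>0$. The vertices of $\J$ contribute at most $\sum_{i\in\J}\Delta_i^2\le C\|z\|^2$ to \eqref{e:taylor}. By \eqref{e:sech}, applied on the segment from $\hat\theta$ to $\theta$, the hubs contribute at most
\[
C(h_n/\hat s)\|z\|^2(1+B^2)(1+\beta^{-2}).
\]
Here $h_n/\hat s\le C\hat s\le C\|z\|^8$, which proves the upper bound. For the lower bound, $\Phi$ is convex and non-negative, $\Phi(0)=0$, and $\Phi\ge3$ on the circle $\|z\|=3$ for large $n$. So $\Phi(z)\ge\|z\|$ outside that circle.

(iii) Extend $p$ by zero to $\beta\le0$. It is then bounded and uniformly continuous, and $p(\hat\theta)\ge c$. By (ii) and dominated convergence, $e^{-\Phi(z)}p(\theta)/p(\hat\theta)\to e^{-\|z\|^2/2}$ in $L^1(dz)$. Both claims follow, since $dz=\sqrt{N\hat s}\,d\theta$. \qed

\subsection{Technical details of Lemma~\ref{lem:3}}
\emph{Step 1: normalized parameters.} For $Q$ in one of the families, let $\bar\beta=\E_Q\beta=e^{\nu+\sigma^2/2}$ and
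\[
\omega=\bar\beta/\hat\beta,\qquad (e_1,e_2)=\E_Qz,\qquad t_1=\hat\beta\sigma\sqrt{\hat s}/\alpha,\qquad t_2=\tau\sqrt N .
\]
We have $\KL(Q,\Pi)=\KL(Q,P)+\E_Q\Phi+\log\int e^{-\Phi}p\,d\theta$. By \eqref{e:klprior} and Lemma~\ref{lem:2}(iii),
\begin{equation}\label{e:obj}
\begin{split}
\KL(Q,\Pi)+\log\alpha={}&\E_Q\Phi-\log(t_1t_2)-1\\
&+\tfrac12\big\{\nu^2+\sigma^2+\E_QB^2-(\log\hat\beta)^2-\hat B^2\big\}+o(1),
\end{split}
\end{equation}
where the $o(1)$ does not depend on $Q$.

Write $\beta=\bar\beta(1+\sigma U_1+\sigma^2H_\sigma)$, with $H_\sigma=\sigma^{-2}(e^{\sigma U_1-\sigma^2/2}-1-\sigma U_1)$. The variable $H_\sigma$ is orthogonal to $1$, $U_1$ and $U_2$. Its moments are bounded for $\sigma\le1$, and $\E H_\sigma^2=(e^{\sigma^2}-1-\sigma^2)/\sigma^4\to1/2$ as $\sigma\to0$. Substitution in \eqref{e:fam} gives
\begin{equation}\label{e:z}
z_1=e_1+\omega\alpha t_1(U_1+\sigma H_\sigma),\qquad z_2=e_2+rU_1+gH_\sigma+t_2U_2,
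\end{equation}
where
\[
\begin{array}{lll}
\text{MF:}&r=\omega\Gamma_1\alpha t_1,&g=\sigma r;\\[2pt]
\text{BN:}&r=\sqrt N(\rho+\hat m\bar\beta\sigma),&g=\omega\Gamma_2\alpha^2t_1^2;\\[2pt]
\text{CN:}&r=\sqrt N(\rho+\hat m)\bar\beta\sigma,&g=\sigma r.
\end{array}
\]
Let $r_*=0$ for MF, and $r_*=r$ for BN and CN, where it can be chosen freely through $\rho$. By \eqref{e:alpha}, the squares of $\alpha$, $\Gamma_1\alpha$ and $\Gamma_2\alpha^2$ sum to one.

\emph{Step 2: the objective on bounded sequences.} Call a sequence $Q_n$ \emph{bounded} if $e_1,e_2,r_*,\log t_1$ and $\log t_2$ are bounded. For such a sequence $\sigma\to0$, $\omega\to1$ and $\nu-\log\hat\beta\to0$. All moments of $\|z\|$, $B$ and $1/\beta$ are bounded, and $\E_Q(B-\hat B)^2\to0$ by \eqref{e:scale}. Thus the term in braces in \eqref{e:obj} tends to zero. Lemma~\ref{lem:2}(ii) and uniform integrability give $\E_Q\Phi=\frac12\E_Q\|z\|^2+o(1)$. With $\eta=\Gamma_2^2\alpha^4\in[0,1]$, \eqref{e:z} and \eqref{e:alpha} give
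\[
\E_Q\|z\|^2=e_1^2+e_2^2+r_*^2+t_2^2+(1-\eta)t_1^2+\tfrac12\eta t_1^4+o(1).
\]
Let $\psi(y)=y-1-\log y$, which is non-negative and vanishes only at $y=1$. Then \eqref{e:obj} becomes
\begin{equation}\label{e:exp}
\KL(Q,\Pi)+\log\alpha+\frac\eta4
=\frac12\Big\{e_1^2+e_2^2+r_*^2+\psi(t_2^2)+(1-\eta)\psi(t_1^2)+\frac\eta2\psi(t_1^4)\Big\}+o(1).
\end{equation}
Each family has a member with $e_1=e_2=r_*=0$ and $t_1=t_2=1$. Therefore
\begin{equation}\label{e:trial}
\KL(Q^*,\Pi)+\log\alpha+\eta/4\le o(1).
\end{equation}

\emph{Step 3: the minimizers form a bounded sequence.} All parameters now refer to $Q^*$. Let $\Lambda=\E_{Q^*}\|z\|$. From \eqref{e:obj}, \eqref{e:trial} and $\Phi\ge\|z\|-3$,
\begin{equation}\label{e:coer}
\Lambda-\log t_1-\log t_2+\nu^2/2\le C .
\end{equation}
We bound $t_1$ and $t_2$ in terms of $\Lambda$. By the symmetry of $U_2$, $t_2\E|U_2|\le\Lambda$. The normal density is bounded below on $[-1,2]$, so every measurable $\varphi$ satisfies
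\[
\int_0^1\Big(|\varphi(y+1)-\varphi(y-1)|+|\varphi(y+1)-2\varphi(y)+\varphi(y-1)|\Big)dy\le C\,\E|\varphi(U_1)| .
\]
For $\varphi(y)=e^{\nu+\sigma y}$ and $y\in[0,1]$, the first difference is at least $e^\nu\sigma$ and the second is at least $e^\nu\sigma^2$.

Apply the first difference to $z_1$, viewed as a function of $U_1$. Next consider $\E[z_2\mid U_1]$. For MF it equals $\sqrt N\hat m\beta$ plus a constant, and we apply the first difference. For BN it equals $\sqrt N\hat m\beta$ plus an affine function of $U_1$, and we apply the second difference. For all three families this yields
\[
e^\nu\big(\alpha t_1+|\Gamma_1|\alpha t_1+|\Gamma_2|\alpha^2t_1^2\big)\le C\Lambda .
\]
Since $\alpha+|\Gamma_1|\alpha+|\Gamma_2|\alpha^2\ge1$, we get $t_1\le1+Ce^{-\nu}\Lambda$. Inserting the bounds on $t_1$ and $t_2$ in \eqref{e:coer} gives
\[
\Lambda-2\log(1+\Lambda)+\nu^2/2-|\nu|\le C .
\]
So $\Lambda$ and $\nu$ are bounded. Then $t_1$ and $t_2$ are bounded above, and by \eqref{e:coer} they are also bounded away from zero. Moreover $|e_1|,|e_2|\le\Lambda$, which gives $\sigma\to0$ and $\omega\to1$. It remains to bound $r$. For BN, $g$ is bounded, so \eqref{e:z} gives $|r|\,\E|U_1|\le C$. For CN it gives $|r|\,\E|U_1+\sigma H_\sigma|\le C$. In both cases $r$ is bounded.

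\emph{Step 4: conclusion.} We may now apply \eqref{e:exp} to $Q^*$. Comparison with \eqref{e:trial} forces $e_1,e_2,r_*\to0$ and $t_1,t_2\to1$. This proves the four displayed assertions of the lemma.

For \eqref{e:path}, note that $|g|/\sqrt N\le C\sigma/\sqrt{\hat s}$ in each family. For BN this holds because $g=\sqrt N\hat m\bar\beta\sigma^2$ and $\sigma\le C/\sqrt{\hat s}$. By \eqref{e:scale} and \eqref{e:z},
\[
\|\theta-\hat\theta\|\le C\hat s^{-1/2}(1+|U_1|+|U_2|+\sigma|H_\sigma|).
\]
Finally, $\sigma|H_\sigma|\le C(1+|U_1|)$ when $\sigma\le1$ and $\sigma|U_1|\le1$. \qed

\section{Proofs of the main results}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:main}}
On typical configurations $\hat s^{-1/2}\le Cs_n^{-1/2}\le C\varepsilon_n$. By \eqref{e:scale} and Lemmas~\ref{lem:1} and~\ref{lem:3},
\[
\E_{Q^*}\|\theta-\theta_0\|\le\|\hat\theta-\theta_0\|+C\varepsilon_n\E_{Q^*}\|z\|=O_p(\varepsilon_n).
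\]
For the tail bound, note that $\sigma M_n\le CM_n\varepsilon_n\to0$. On the event $\max(|U_1|,|U_2|)\le\delta M_n$, \eqref{e:path} therefore gives $\|\theta-\hat\theta\|\le M_n\varepsilon_n/2$, provided $\delta$ is a small constant and $n$ is large. The complementary event has probability at most $4e^{-\delta^2M_n^2/2}$. By Lemma~\ref{lem:1}, $\|\hat\theta-\theta_0\|\le M_n\varepsilon_n/2$ with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\lambda_0=\inf_{\Theta_0}|B|/(2\gamma)$. By \eqref{e:mbar}, the field at $\theta_\lambda$ is at least $B_0/2$ for $0\le\lambda\le\lambda_0$. Apply Lemma~\ref{lem:line} with $a=\bar m_n$ and the weights of Lemma~\ref{lem:weights}. Gr\"onwall's inequality and \eqref{e:V0} give $\Var_\lambda F\le C_0V_a(0)\le Cs_n+C_0h_n$. Hence
\[
\KL(\PP_0,\PP_{\theta_\lambda})=\int_0^\lambda(\lambda-y)\Var_yF\,dy\le\lambda^2(Cs_n+C_0h_n).
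\]
For $\lambda=c(1+s_n+h_n)^{-1/2}$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. No estimate can be at distance less than $\lambda/2$ from both $\beta_0$ and $\beta_0+\lambda$. The two error probabilities therefore sum to at least $1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:rootn}}
Fix a sequence of true parameters in a compact subset of $\Theta'$, and write $s_n(K)$ to show the dependence on $K$. If $\liminf s_n(K)/n>0$ for some $K$, then $\varepsilon_n=O(n^{-1/2})$ and Theorem~\ref{thm:main} applies.

Otherwise, let $C(K)$ be the constant $C$ of Theorem~\ref{thm:lower}. For the integers $K\ge2\gamma$, choose increasing $n_K\ge K$ with $C(K)s_{n_K}(K)\le n_K/K$. At $n=n_K$ take $\lambda=K^{1/4}n^{-1/2}$, which tends to zero. Since $h_n\le\gamma n/K$,
\[
\KL(\PP_0,\PP_{\theta_\lambda})\le(1+C_0\gamma)K^{-1/2}\to0,\qquad\text{while}\qquad\sqrt n\,\lambda\to\infty .
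\]
Both parameter sequences eventually lie in a compact subset of $\Theta'$. By the two-point argument above, no estimator is $\sqrt n$-consistent on $\Theta'$. This contradicts the hypothesis. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}
The claim on the divergence is part of Lemma~\ref{lem:3}. Since $z$ is affine in $\theta$, \eqref{e:scale} gives $\sqrt{\hat s}\,\|\E_{Q^*}\theta-\hat\theta\|\le C\|\E_{Q^*}z\|\to0$ along typical sequences. Along the same sequences, $\Var_{Q^*}(\beta)=\bar\beta^2(e^{\sigma^2}-1)=(1+o(1))\alpha^2/\hat s$. Lemma~\ref{lem:1} converts these limits into limits in probability. \qed

\subsection{Proof of Corollary~\ref{cor:thr}}
Here $\varepsilon_n\asymp s_n^{-1/2}\to0$. On typical configurations, Lemma~\ref{lem:2}(i) gives $\hat s\asymp s_n$ and $N\asymp n$. With the Cauchy--Schwarz inequality it also gives $|\hat m-\bar m_n|\le C\sqrt{s_n/n}$. By \eqref{e:mbar}, $\bar m_n\asymp1$. So there is $\delta>0$ such that $\hat m\asymp1$ whenever $s_n\le\delta n$. When $s_n>\delta n$, we have $\Gamma_1=O(1)$ and $\Gamma_2=O(n^{-1/2})$. In either case,
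\[
\alpha^{-2}=1+\Gamma_1^2\asymp\frac n{s_n}\quad\text{(MF)},\qquad
\alpha^{-2}=\frac{1+\sqrt{1+4\Gamma_2^2}}2\asymp1+\frac{\sqrt n}{s_n}\quad\text{(BN)},
\]
while $\alpha=1$ for CN. The table now follows from Theorem~\ref{thm:loss}.

For BN the leading term of the loss is $-\log\alpha-(1-\alpha^2)/4$, which is at least $(1-\alpha^2)/4$. It tends to zero exactly when $\alpha\to1$, that is, when $\Gamma_2\to0$. By the estimates above, this is equivalent to $s_n/\sqrt n\to\infty$.

In the last assertion $\alpha=o_p(1)$, so the credible interval $\mathcal C$ has length $|\mathcal C|=O_p(\sigma)=o_p(s_n^{-1/2})$. Choose $\lambda_n=o(s_n^{-1/2})$ such that $|\mathcal C|/\lambda_n\to0$ in $\PP_0$-probability. By Theorem~\ref{thm:lower}, Pinsker's inequality and Fubini's theorem,
\[
\frac1{\lambda_n}\int_0^{\lambda_n}\PP_{\theta_\lambda}(\beta_0+\lambda\in\mathcal C)\,d\lambda
\le C\lambda_n\sqrt{s_n}+\E_0\min\Big(1,\frac{|\mathcal C|}{\lambda_n}\Big)\to0 .
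\]
Hence the coverage tends to zero along some sequence of points $\lambda\in[0,\lambda_n]$. \qed

\subsection{Proof of Proposition~\ref{prop}}
(a) Take $D$ to be the identity, which always satisfies \eqref{e:adm}. Lemma~\ref{lem:var} and \eqref{e:light} give $\sum_i\Var(m_i)\asymp\|A\|_F^2$. Hence $s_n\asymp\min_{a\ge0}V_a(0)$, in the notation of Lemma~\ref{lem:line}.

That lemma applies on $[-\beta_0,0]$, where the field is at least $B_0$, and $\|A\|_{\rm op}\le K$. By Gr\"onwall's inequality, $V_a(0)\asymp V_a(-\beta_0)$ uniformly in $a\ge0$. At $\lambda=-\beta_0$ the spins are independent with mean $t_a=\tanh(B_0+\beta_0a)\in[\tanh B_0,1]$, so
\[
V_a(-\beta_0)=\|A\|_F^2+t_a^2\sum_i(R_i-\bar R)^2+n(t_a\bar R-a)^2 .
\]
The last term vanishes for some $a\in[0,\bar R]$ by the intermediate value theorem. This proves (a).

(b) The first bound is \eqref{e:light}. Each vertex counted in the second bound lies in $\J$ and has $\E_0m_i\ge R_i\tanh B_0\ge2\gamma$, whereas $\bar m_n\le\gamma$.

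(c) Let $t=\tanh(\beta_0\bar m_n+B_0)$ and $R_{\rm hub}=\sum_{i\notin\J}R_i$. Then $|\mu_j-t|\le\min(1,\beta_0\E_0|m_j-\bar m_n|)$, and $\sum_{j\in\J}\E_0|m_j-\bar m_n|\le\sqrt{ns_n}$. Therefore
\[
\sum_i|tR_i-\bar m_n|\le\sum_i|(A\mu)_i-\bar m_n|+\sum_jR_j|\mu_j-t|\le(1+K\beta_0)\sqrt{ns_n}+2R_{\rm hub}.
\]
The left side is at least $\frac12\tanh(B_0)\sum_i|R_i-\bar R|$. By \eqref{e:light}, $\|A\|_F^2\le Cs_n+2\gamma R_{\rm hub}$. Combining these bounds,
\[
\frac1n\Big(\|A\|_F^2+\sum_i|R_i-\bar R|\Big)\le C\sqrt{\frac{s_n}n}+C_0\frac{R_{\rm hub}}n .
\]
For large $K$, the upper limit of the last term is smaller than the lower limit of the left side. Hence $\liminf s_n/n>0$. \qed

\begin{thebibliography}{99}\small
\bibitem{am} G. Arena and M. Marsman (2026). Bayesian inference for discrete Markov random fields through coordinate rescaling. arXiv:2601.17205.
\bibitem{besag} J. Besag (1975). Statistical analysis of non-lattice data. \emph{The Statistician} 24, 179--195.
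\bibitem{bm} B. B. Bhattacharya and S. Mukherjee (2018). Inference in Ising models. \emph{Bernoulli} 24, 493--525.
\bibitem{chatterjee} S. Chatterjee (2007). Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 1931--1946.
\bibitem{csw} W.-K. Chen, A. Sen and Q. Wu (2024). Joint parameter estimations for spin glasses. arXiv:2406.10760.
\bibitem{dagan} Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel and A. V. Kandiros (2021). Statistical estimation from dependent data. arXiv:2107.09773.
\bibitem{deb} N. Deb (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
\bibitem{fr} J. Fr\"ohlich and P.-F. Rodriguez (2012). Some applications of the Lee--Yang theorem. \emph{J. Math. Phys.} 53. arXiv:1205.6643.
\bibitem{gm} P. Ghosal and S. Mukherjee (2020). Joint estimation of parameters in Ising model. \emph{Ann. Statist.} 48, 785--810.
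\bibitem{ghs} R. B. Griffiths, C. A. Hurst and S. Sherman (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11, 790--795.
\bibitem{kr} A. Katsevich and P. Rigollet (2024). On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.} 52.
\bibitem{ks} D. G. Kelly and S. Sherman (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{J. Math. Phys.} 9, 466--484.
\bibitem{kbm} M. Kim, S. Bhattacharya and T. Maiti (2021). Variational Bayes algorithm and posterior consistency of Ising model parameter estimation. arXiv:2109.01548. A later version appeared as: Statistically valid variational Bayes algorithm for Ising model parameter estimation, \emph{J. Comput. Graph. Statist.} 33 (2024), 75--84.
\bibitem{lp} J. L. Lebowitz and O. Penrose (1968). Analytic and clustering properties of thermodynamic functions and distribution functions for classical lattice and continuum systems. \emph{Comm. Math. Phys.} 11, 99--124.
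\bibitem{ly} T. D. Lee and C. N. Yang (1952). Statistical theory of equations of state and phase transitions. II. \emph{Phys. Rev.} 87, 410--419.
\bibitem{miller} J. W. Miller (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22.
\bibitem{potts} S. Mukherjee, S. Mukherjee and S. Karmakar (2026). Joint estimation in Potts model. arXiv:2604.04638.
\bibitem{bbvi} R. Ranganath, S. Gerrish and D. M. Blei (2014). Black box variational inference. \emph{Proc. AISTATS}.
\bibitem{wb} Y. Wang and D. M. Blei (2019). Frequentist consistency of variational Bayes. \emph{J. Amer. Statist. Assoc.} 114, 1147--1161.
\bibitem{ridge} When geometry is not enough: expressivity limits of Fisher-metric Gaussian approximations (2026). arXiv:2612.09160.
\bibitem{zg} F. Zhang and C. Gao (2020). Convergence rates of variational posterior distributions. \emph{Ann. Statist.} 48, 2180--2207.
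\end{thebibliography}

\end{document}
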